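\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\E{\mathcal E}
\def\F{\mathcal F}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The AdaBoost Flow as a Ricci Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lykov, Muzychka and Vaninsky described an analogy between the AdaBoost flow and the Ricci flow. We turn it into an exact correspondence. For every training set and every finite family of integer valued weak classifiers we construct a closed manifold on which the Ricci flow is the AdaBoost flow, with each classifier used in proportion to its edge. Up to an explicit function of time, Perelman's functional is minus the exponential loss. A round of the discrete algorithm is an entire Ricci flow, and its stopping rule is the soliton equation.

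For nondegenerate real valued classifiers we show that a realization of this form on a nilpotent group exists if and only if the Gram matrix of the data is proportional to a rational matrix. We also show that two-step realizations contain locally decodable codes, which bounds their dimension from below.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction.}

Boosting and the Ricci flow are seldom mentioned together. The AdaBoost algorithm of Freund and Schapire, \cite{FS}, builds an accurate classifier from inaccurate ones by reweighting a finite sample. The Ricci flow is a partial differential equation for a Riemannian metric. In 2011 Lykov, Muzychka and Vaninsky, \cite{LMV}, wrote boosting as a system of differential equations with control, the AdaBoost flow, and recognized in it Moser's form of the Toda lattice, \cite{Mo}. Their paper ends with a dictionary which sets combined classifiers against metrics, and the exponential loss $\E$ against the functional $\F$ of Perelman, \cite{Pe}.

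That dictionary compares formulas. It does not assign a metric to a classifier. We ask whether such an assignment exists. \emph{Given a training set, is there a closed manifold whose Ricci flow performs boosting on it, with Perelman's functional as the loss?}

We prove that there is, for any training set, any finite family of integer valued weak classifiers and any rational initial weights. The data need not be separable, and no limit is taken. The manifold is a torus bundle over a torus. The Ricci flow supplies its own control: it uses all the weak classifiers at once, each at a rate equal to its edge. A round of the discrete AdaBoost corresponds to an entire Ricci flow converging to a soliton. The Toda flow with integer spectrum is a special case. The greedy switching from one classifier to another is not realized, and we explain why no construction of our type can realize it.

Two further theorems describe the limits of the construction. The first says exactly which nondegenerate real valued data can be realized in this way on a nilpotent group. The second extracts from a two-step realization an error correcting code in which each bit of the message is recovered by three queries. It follows that $2n$ training points can require dimension almost $n^3$.

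The closest earlier work goes from geometry to differential equations. Payne, \cite{Pa}, reduced the Ricci flow of diagonal metrics on nilpotent groups to a Lotka--Volterra system, and pointed out the relation to replicator equations, \cite{Pa2}. Lauret, \cite{La2}, treated all left invariant metrics on nilpotent groups and proved convergence to solitons. The matrices in Payne's system are very special, because a structure constant involves only three basis vectors, while the margin of a training point involves all the classifiers. As far as we know, the inverse problem of realizing arbitrary data has not been considered. Halverson and Ruehle, \cite{HR}, obtain the Ricci flow as an infinite width limit of a neural network which represents the metric and is trained on Perelman's functional. There the learning problem is designed to fit the geometry, and here it is given in advance. Our theorem is closer in spirit to Tao's embedding of quadratic ODEs into the Euler equations, \cite{Ta}.

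Section 2 collects the known facts about the two flows. Section 3 contains the results. It begins with the main step, a coupling of three random vectors with a prescribed sum, and ends with the dictionary that we obtain.

\section{The two flows.}

\subsection{AdaBoost flow with proportional control.}
Let $(x_i,y_i)$, $i=1,\dots,m$, be a training set with labels $y_i=\pm1$, and let $w_0$ be a probability measure on it with all $w_0(i)>0$. Let $h_1,\dots,h_n$ be real valued weak classifiers. The data enter only through the \emph{margin vectors}
$$
a_i=\big(y_ih_1(x_i),\dots,y_ih_n(x_i)\big)\in\R^n .
$$
To a combined classifier $H=\sum_j\alpha_jh_j$ we attach its loss, its measure and its vector of edges,
$$
\E(\alpha)=\sum_{i}w_0(i)e^{-\ip{a_i}{\alpha}},\qquad
w_\alpha(i)=\frac{w_0(i)e^{-\ip{a_i}{\alpha}}}{\E(\alpha)},\qquad
\sigma(\alpha)=\sum_i w_\alpha(i)\,a_i .
$$
We have $\sigma=-\nabla\log\E$. The Hessian of $\log\E$ is the covariance matrix of the $a_i$ under $w_\alpha$, so $\log\E$ is convex.

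In the AdaBoost flow of \cite{LMV} the classifier moves with a velocity $v$ chosen according to the current measure. We take $v=\sum_j\sigma_jh_j$ and call this the \emph{proportional control}. The equations become
\begin{equation}\label{flow}
\frac{d\alpha}{dt}=\sigma(\alpha),
\end{equation}
\begin{equation}\label{meas}
\frac{d}{dt}\,w(i)=-\big(\ip{a_i}{\sigma}-|\sigma|^2\big)\,w(i),\qquad w=w_{\alpha_t}.
\end{equation}
The second follows from the first. Solutions exist for all $t$ since $\sigma$ is bounded. The Lyapunov identity of \cite{LMV} reads
\begin{equation}\label{lyap}
\frac{d}{dt}\log\E=-|\sigma|^2 .
\end{equation}

In the geometric scheme of \cite{LMV}, equation \eqref{meas} is the gradient flow of the potential $\frac12|\sigma|^2$ in the Kullback--Leibler metric. The flow is also a limit of flows with switching. If one goes through the classifiers cyclically and uses $\operatorname{sign}(\sigma_j)h_j$ for a time $\epsilon|\sigma_j|$, one gets a first order scheme for \eqref{flow} with step $\epsilon$. Up to a change of time, \eqref{flow} is the gradient flow of the exponential loss, see \cite{So}.

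\subsection{Ricci flow on nilpotent groups.}
We denote the time of the Ricci flow by $\tau$, so that $\partial_\tau g=-2\Ric_g$, and the scalar curvature by $R_g$. Perelman's system and functional are
\begin{equation}\label{per}
\partial_\tau g=-2(\Ric_g+\Hess f),\qquad \partial_\tau f=-R_g-\Delta f,
\end{equation}
$$
\F(g,f)=\int_M\big(R_g+|\nabla f|^2\big)e^{-f}\,dV_g .
$$
On a closed manifold \eqref{per} implies, \cite{Pe},
\begin{equation}\label{mono}
\frac{d\F}{d\tau}=2\int_M|\Ric_g+\Hess f|^2e^{-f}\,dV_g .
\end{equation}

Consider a left invariant metric on a nilpotent Lie group, with an orthonormal basis $(e_k)$ of the Lie algebra. Then, \cite[Lemma 4.2]{La2},
\begin{equation}\label{ric}
\Ric(u,v)=-\frac12\sum_{k,l}\ip{[u,e_k]}{e_l}\ip{[v,e_k]}{e_l}
+\frac14\sum_{k,l}\ip{[e_k,e_l]}{u}\ip{[e_k,e_l]}{v}.
\end{equation}
If all brackets are central, and $u,v$ are orthonormal and orthogonal to all brackets, then by O'Neill's formula the plane $u\wedge v$ has curvature $-\frac34|[u,v]|^2$.

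The metric is a \emph{nilsoliton} if its Ricci operator is the sum of a scalar and a derivation. Such a metric evolves by scalings and automorphisms, \cite{La1}.

\section{The AdaBoost flow as a Ricci flow.}

The plan is as follows. We attach a label $\mu\in\Z^n$ to each basis vector of a Lie algebra, and let the length of this vector depend on $\alpha$ through $e^{\ip{\mu}{\alpha}}$. A structure constant then involves three labels. It contributes $e^{-\ip{a_i}{\alpha}}$ to the curvature if these labels add up to $a_i$. This is easy to arrange. The difficulty is that the Ricci flow must not leave our family of metrics. For this the Ricci curvature of a basis vector has to be an affine function of its label.

In Sections 3.1--3.3 the vectors $a_i$ have integer entries, bounded in absolute value by an integer $A\geq1$. We put
$$
K=nA,\qquad r=24K,\qquad I=\{-3r,\dots,3r\},
$$
$$
q=|I|=6r+1,\qquad Q=3r(3r+1).
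$$
The uniform distribution on $I$ has mean $0$ and variance $Q/3$.

\subsection{Three random vectors with a prescribed sum.}
We begin in dimension one. For $b=0$ the weight $\phi_0$ below is a discrete form of the hexagonal solution of the Colonel Blotto game, \cite{GW}, whose marginals are uniform. The point is that a shift makes the marginals exactly linear.

\begin{lem}\label{one}
Let $b$ be an integer, $|b|\le A$, and let $\epsilon=\pm1$. There is a rational probability measure on
$$
\Sigma_b=\{(u_1,u_2,u_3)\in I^3:\ u_1+u_2+u_3=b\}
$$
whose $l$-th marginal gives $x\in I$ the mass $q^{-1}(1+b_lx/Q)$, where
$$
(b_1,b_2,b_3)=(b+2K\epsilon,\ b-K\epsilon,\ b-K\epsilon).
$$
\end{lem}

{\it Proof.} On $\Sigma_b$ take the weight
$$
\phi_0=|u_1-b|+|u_2-b|+|u_3-b|.
$$
Write $\rho=3r$ and fix $u_1=x\ge b$. Each of $u_2-b$, $u_3-b$ runs through the integers from $-(\rho+b)$ to $\rho-x$. So the first marginal of $\phi_0$ at $x$ is
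$$
(x-b)(2\rho+1-x+b)+(\rho+b)(\rho+b+1)+(\rho-x)(\rho-x+1)=2(Q+bx).
$$
Changing all signs gives the same answer for $x\le b$. The three marginals of $\phi_0$ coincide.

Now we move slope from one marginal to another. Let $\zeta$ be equal to $1/r$ on $\{r+1,\dots,2r\}$ and to zero elsewhere. For $1\le x,y\le 3r$ put
$$
\psi(x,y)=x\,\zeta(y)+\zeta(x)\,y-\tfrac12Q\,\zeta(x)\zeta(y).
$$
Then $\sum_y\psi(x,y)=x$, $\sum_x\psi(x,y)=y$ and $|\psi|\le6$. On the support of $\psi$ we have $x+y>r$ and $|x-y|<2r$, so $b-x+y\in I$. Define $\phi_{12}$ on $\Sigma_b$ by
$$
\phi_{12}(x,-y,\,b-x+y)=\psi(x,y),\qquad \phi_{12}(-y,x,\,b-x+y)=-\psi(x,y),
$$
and by zero at all other points. Its three marginals are the functions $x$, $-x$ and $0$ on $I$. Exchanging $u_2$ and $u_3$ gives $\phi_{13}$, with marginals $x$, $0$ and $-x$.

Therefore
$$
\phi=\phi_0+2K\epsilon\,(\phi_{12}+\phi_{13})
$$
has marginals $2(Q+b_lx)$. The added term is at most $24K=r$ in absolute value. Wherever it is nonzero, two coordinates differ by more than $r$, and so $\phi_0>r$. Thus $\phi\ge0$, and $\phi/(2Qq)$ is the required measure. \qed

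A product of such measures has marginals which are products of linear functions. We remove all the nonlinear terms by choosing the signs $\epsilon$ at random, with suitable correlations.

\begin{lem}\label{many}
Let $a\in\Z^n$ have entries bounded by $A$ in absolute value. There is a rational probability measure $\pi_a$ on the triples $(\mu^1,\mu^2,\mu^3)$ of points of $I^n$ with $\mu^1+\mu^2+\mu^3=a$, such that
\begin{equation}\label{marg}
\pi_a\{\mu^l=\mu\}=\frac{Q+\ip{a}{\mu}}{Q\,q^n},\qquad \mu\in I^n,\quad l=1,2,3.
\end{equation}
\end{lem}

{\it Proof.} In this proof $a_j$ is the $j$-th coordinate of $a$. For $S\subset\{1,\dots,n\}$ write $a^S=\prod_{j\in S}a_j$, and similarly for other vectors. Let $\omega_s=2^s+2(-1)^s$. Then $\omega_0=3$, $\omega_1=0$, and $\omega_s\ge3(s-1)$ for $s\ge2$. For $\epsilon\in\{\pm1\}^n$ put
$$
\theta(\epsilon)=2^{-n}\Big(1+\sum_{|S|\ge2}\theta_S\,\epsilon^S\Big),\qquad
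\theta_S=\frac{3(-1)^{|S|}(1-|S|)}{\omega_{|S|}}\,\frac{a^S}{K^{|S|}} .
$$
Since $|\theta_S|\le n^{-|S|}$, we have $\sum_S|\theta_S|\le e-2<1$. So $\theta$ is a probability measure, and the mean of $\epsilon^S$ under it is $\theta_S$ for $|S|\ge2$.

Draw $\epsilon$ from $\theta$. Given $\epsilon$, draw the $j$-th coordinates of $\mu^1,\mu^2,\mu^3$ from the measure of Lemma \ref{one} with parameters $(a_j,\epsilon_j)$, independently for different $j$. Finally permute the three vectors uniformly at random. Let $\pi_a$ be the resulting law. The sum of the vectors is $a$, and each of them takes the value $\mu$ with probability $q^{-n}\sum_TP_T\,\mu^T/Q^{|T|}$, where
$$
P_T=\frac13\sum_\epsilon\theta(\epsilon)\Big(\prod_{j\in T}(a_j+2K\epsilon_j)+2\prod_{j\in T}(a_j-K\epsilon_j)\Big).
$$
The expression in parentheses equals $\sum_{S\subset T}\omega_{|S|}K^{|S|}a^{T\setminus S}\epsilon^S$. Hence
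$$
P_T=a^T\sum_{S\subset T}(-1)^{|S|}(1-|S|).
$$
The last sum is $1$ for $|T|\le1$ and $0$ for $|T|\ge2$. This gives \eqref{marg}. \qed

\subsection{Embedding of the AdaBoost flow into the Ricci flow.}
Let $w_0$ be rational. Choose a positive integer $\Lambda$ such that all masses of the measures $\Lambda w_0(i)\pi_{a_i}$ are integers, and write each nonzero mass as a sum of at most four positive squares. We obtain a list of items $e=1,\dots,L$, with $L\le4mq^{2n}$. An item has a \emph{type} $i(e)$, a triple of labels $(\mu^1_e,\mu^2_e,\mu^3_e)$ and a positive integer $c_e$, and
\begin{equation}\label{list}
\sum_{e:\ i(e)=i}c_e^2\;\delta_{(\mu^1_e,\mu^2_e,\mu^3_e)}=\Lambda\,w_0(i)\,\pi_{a_i}.
\end{equation}

Put $p=4mq^{2n}+1$ and $D=pq^n$. Take $3D$ basis vectors $X_{\mu,k}$, $Y_{\mu,k}$, $Z_{\mu,k}$, where $\mu\in I^n$ and $k\in\Z/p$. Define
\begin{equation}\label{br}
[X_{\mu^1_e,\,k},\ Y_{\mu^2_e,\,k+e}]=c_e\,Z_{\mu^3_e,\,k+2e},\qquad e=1,\dots,L,\quad k\in\Z/p .
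\end{equation}
The other brackets of basis vectors vanish, apart from those given by antisymmetry. Since $p$ is odd and $p>L$, any two of the residues $k$, $k+e$, $k+2e$ determine $k$ and $e$. So two different relations \eqref{br} have at most one basis vector in common. This use of progressions is borrowed from Ruzsa and Szemer\'edi, \cite{RS}. It makes the basis nice in the sense of \cite{Ni,LW}.

All brackets are central, so the Jacobi identity holds. The corresponding group $G$ is $\R^D\times\R^D\times\R^D$ with the product
$$
(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+[x,y']).
$$
The integer points form a cocompact subgroup $\Gamma$. Our manifold is $M=\Gamma\backslash G$, a bundle of $D$-tori over a $2D$-torus. Its dimension is
$$
3D\le15\,m\,(144nA+1)^{3n}.
$$

For $\alpha\in\R^n$ and $t\in\R$ let $g_{\alpha,t}$ be the left invariant metric in which the basis is orthogonal and
\begin{equation}\label{met}
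|X_{\mu,k}|^2=|Y_{\mu,k}|^2=e^{Qt+\ip{\mu}{\alpha}},\qquad |Z_{\mu,k}|^2=e^{-Qt-\ip{\mu}{\alpha}}.
\end{equation}
It descends to $M$. We write
$$
\beta=\beta(\alpha,t)=\frac{\Lambda}{2Qq^n}\,e^{-3Qt}\,\E(\alpha).
$$

\begin{thm}\label{main}
(i) The Ricci operator of $g_{\alpha,t}$ is diagonal. Its eigenvalue is $-\beta\,(Q+\ip{\mu}{\sigma(\alpha)})$ on $X_{\mu,k}$ and $Y_{\mu,k}$, and the opposite number on $Z_{\mu,k}$.

(ii) A smooth curve $\alpha_t$ is a trajectory of the AdaBoost flow \eqref{flow} if and only if $g_{\alpha_t,t}$ is a Ricci flow on $M$ after a change of time. The change of time is $dt/d\tau=2\beta$, and $\tau\to\infty$ as $t\to\infty$.

(iii) Together with $f=DQt/2$ this flow solves Perelman's system \eqref{per}. The measure $e^{-f}dV$ has mass one, and
$$
\F(g_{\alpha,t},f)=R_{g_{\alpha,t}}=-\tfrac12\,p\Lambda\,e^{-3Qt}\,\E(\alpha).
$$
Along the flow Perelman's formula \eqref{mono} is the identity \eqref{lyap}.

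(iv) The weight $w_\alpha(i)$ is the share of the items of type $i$ in the sum of the sectional curvatures of the planes $X_{\mu^1_e,k}\wedge Y_{\mu^2_e,k+e}$.
\end{thm}

{\it Proof.} (i) Normalize the basis. The labels of an item of type $i$ add up to $a_i$, so the square of the structure constant in \eqref{br} becomes
\begin{equation}\label{chat}
\hat c_e^{\,2}=c_e^2\,e^{-3Qt-\ip{a_i}{\alpha}}.
\end{equation}
A nonzero off-diagonal term in \eqref{ric} would require two relations \eqref{br} with two common vectors. So the Ricci operator is diagonal. Its eigenvalue on a basis vector is $\mp\frac12\sum\hat c_e^{\,2}$, where the sum is over the relations containing this vector. The sign is minus for $X,Y$ and plus for $Z$.

The vector $X_{\mu,k}$ occurs in exactly one relation for each $e$ with $\mu^1_e=\mu$. By \eqref{list} and \eqref{marg},
$$
\frac12\sum_{e:\ \mu^1_e=\mu}\hat c_e^{\,2}
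=\frac{\Lambda e^{-3Qt}}{2Qq^n}\sum_iw_0(i)e^{-\ip{a_i}{\alpha}}\big(Q+\ip{a_i}{\mu}\big)
=\beta\,\big(Q+\ip{\mu}{\sigma}\big).
$$
The same computation applies to $Y_{\mu,k}$ and $Z_{\mu,k}$.

(ii) By (i) and \eqref{met}, the equation $\partial_\tau g=-2\Ric_g$ is equivalent to
$$
\frac{dt}{d\tau}\Big(Q+\Big\langle\mu,\frac{d\alpha}{dt}\Big\rangle\Big)=2\beta\,\big(Q+\ip{\mu}{\sigma}\big)\qquad\text{for all }\mu\in I^n.
$$
The label $\mu=0$ gives $dt/d\tau=2\beta$. The remaining equations then say that $d\alpha/dt=\sigma$. By \eqref{lyap} the function $\beta$ decreases along the flow, so $\tau\to\infty$.

(iii) The labels have mean zero. Hence the volume of $M$ is $e^{DQt/2}=e^f$, and by (i) the scalar curvature is $R=-DQ\beta$. The function $f$ is constant on $M$ and $\partial_\tau f=DQ\beta=-R$. This proves \eqref{per} and the formula for $\F$. The labels have covariance $\frac Q3\,\mathrm{Id}$, so the two sides of \eqref{mono} are
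$$
\frac{d\F}{d\tau}=2DQ\beta^2\Big(3Q-\frac{d}{dt}\log\E\Big),\qquad
2|\Ric|^2=2DQ\beta^2\big(3Q+|\sigma|^2\big).
$$

(iv) The curvature of the plane is $-\frac34\hat c_e^{\,2}$. By \eqref{chat} and \eqref{list}, the planes of type $i$ contribute $-\frac34p\Lambda e^{-3Qt}w_0(i)e^{-\ip{a_i}{\alpha}}$. \qed

\begin{rem}\label{real}
If $w_0$ is irrational, take $\Lambda=1$ and let the $c_e$ be the square roots of the masses. The subgroup $\Gamma$ may be lost. Parts (i), (ii), (iv) and the formula for $R$ hold on $G$ with the same proof.
\end{rem}

\subsection{Embedding of the discrete algorithms and of the Toda lattice.}
We first describe where the flow goes. Let $\gamma$ be the distance from the origin to the convex hull of the $a_i$. It is positive exactly when the training set is separable, and then it is the maximal margin $\max_{|\alpha|=1}\min_i\ip{a_i}{\alpha}$.

\begin{thm}\label{sol}
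(i) The metric $g_{\alpha,t}$ on $G$ is a nilsoliton if and only if $w_\alpha$ is a rest point of \eqref{meas}. In particular this is so when all the edges vanish.

(ii) Along every flow of Theorem \ref{main},
$$
\lim_{\tau\to\infty}\tau R=-\frac{DQ}{2(3Q+\gamma^2)}.
$$

(iii) If $\E$ attains its minimum, then $\alpha_t$ tends to a minimizer $\alpha_\infty$. Up to scalings and automorphisms of $G$, the Ricci flow converges to the nilsoliton $g_{\alpha_\infty,0}$.
\end{thm}

{\it Proof.} (i) A diagonal operator is a derivation when, in each relation \eqref{br}, its eigenvalues on $X$ and $Y$ add up to its eigenvalue on $Z$. For $\Ric+c\,\mathrm{Id}$ this reads $c=\beta(3Q+\ip{a_i}{\sigma})$ for all $i$. Such a $c$ exists if and only if $\ip{a_i}{\sigma}$ does not depend on $i$. The common value is then $|\sigma|^2$.

(ii) By convexity of $\log\E$, the norm $|\sigma|$ decreases to a limit $\ell$, and $\ell\ge\gamma$. Let $\sigma^*=\sum_iw^*(i)a_i$ be the point of the convex hull nearest to the origin. Jensen's inequality gives $\log\E(\alpha)\ge-\ip{\sigma^*}{\alpha}-KL(w^*\|w_0)$. With \eqref{lyap} this implies
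$$
\int_0^t|\sigma|^2\,ds\le\gamma\int_0^t|\sigma|\,ds+\mathrm{const},
$$
so $\ell=\gamma$. It remains to use $R=-DQ\beta$ and
$$
\frac{d}{d\tau}\,\frac1\beta=-2\,\frac{d}{dt}\log\beta=2(3Q+|\sigma|^2).
$$

(iii) Here $\gamma=0$, so $\sigma(\alpha_t)\to0$. By convexity the distance from $\alpha_t$ to any minimizer does not increase. Hence $\alpha_t$ has a limit point, this point is a minimizer, and $\alpha_t$ converges to it. Let $\Theta_t$ be the automorphism which multiplies all $X,Y$ by $e^{-Qt}$ and all $Z$ by $e^{-2Qt}$. Then $g_{\alpha,t}=e^{3Qt}\,\Theta_t^*g_{\alpha,0}$, and the claim follows. \qed

\emph{Discrete AdaBoost.} Let $w_0$ be the measure at the start of a round. Let $n=1$, and let $h_1$ be the chosen $\pm1$ valued classifier, with error $0<W^-<1/2$ and $W^+=1-W^-$. Then $\E(\alpha)=W^+e^{-\alpha}+W^-e^{\alpha}$. The Ricci flow starting from $g_{0,0}$ converges to the soliton with
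$$
\alpha_\infty=\frac12\log\frac{W^+}{W^-}.
$$
This is the AdaBoost step. By Theorem \ref{main}(iv) the sectional curvatures of the soliton give the next measure, $w_0(i)/(2W^\pm)$. This measure is rational if $w_0$ is, so every round takes place on a closed manifold.

\emph{Confidence rated prediction.} Let $h_1,\dots,h_n$ be the indicators of the cells of a partition. Let $W^{\pm,j}>0$ be the mass of the points with label $\pm1$ in the $j$-th cell. The soliton has $\alpha_{\infty,j}=\frac12\log(W^{+,j}/W^{-,j})$. These are the confidences of Schapire and Singer, \cite{SS}.

\emph{Toda lattice.} Let $n=1$ and let the $a_i$ be distinct integers. As a function of $\alpha$, the measure $w_\alpha$ is the AdaBoost flow with a fixed classifier. By \cite{Mo,LMV} it is the Toda flow in spectral variables, with spectrum $\{a_i\}$. Adding a constant to all $a_i$ does not change $w_\alpha$, so we may assume $a_i\ge1$. Then $d\alpha/dt\ge1$, and one Ricci flow traces the whole Toda orbit.

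\subsection{Which data can be embedded.}
Now let the $a_i$ be real vectors. We assume that they are distinct, since equal ones can be merged. The next definition keeps only the general form of Theorem \ref{main}.

A \emph{model} of the data is a nilpotent Lie group, a basis $(E_b)_{b\in B}$ of its Lie algebra, and a family of left invariant metrics $g_{\alpha,t}$ in which this basis is orthogonal and
$$
\log|E_b|^2=\kappa_bt+\ip{\mu_b}{\alpha},\qquad \kappa_b\in\R,\quad\mu_b\in\R^n .
$$
We require two properties.

(M1) For every solution of \eqref{flow}, the curve $g_{\alpha_t,t}$ is a Ricci flow after a change of time with positive derivative.

(M2) $R_{g_{\alpha,t}}=-Ce^{-ct}\E(\alpha)$ for some constants $C,c>0$.

The group may have any step, and the basis need not be nice. Define the linear map $\Phi:\R^{1+n}\to\R^B$ by $\Phi(t,\alpha)_b=\kappa_bt+\ip{\mu_b}{\alpha}$. Let $e=(\{b_1,b_2\},b_3)$ index the nonzero structure constants $c_e$, that is, the nonzero coefficients of $E_{b_3}$ in $[E_{b_1},E_{b_2}]$, taken up to sign. Put $r_e=\delta_{b_1}+\delta_{b_2}-\delta_{b_3}\in\Z^B$.

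\begin{lem}\label{str}
In a model every $e$ has a type $i$ such that $\Phi^*r_e=(c,a_i)$, and every type occurs. Let $\pi_i$ be the probability measure proportional to $c_e^2$ on the indices of type $i$, and let $d_i=\sum_e\pi_i(e)r_e$. Then for every $\alpha$ there is $\lambda(\alpha)>0$ with
\begin{equation}\label{key}
\Phi\big(1,\sigma(\alpha)\big)=\lambda(\alpha)\sum_iw_\alpha(i)\,d_i .
\end{equation}
\end{lem}

{\it Proof.} In the normalized basis the squared structure constants are $\hat c_e^{\,2}=c_e^2e^{-\ip{r_e}{\Phi(t,\alpha)}}$. By \eqref{ric} the diagonal of the Ricci operator is $-\frac12\sum_e\hat c_e^{\,2}r_e$, and $R=-\frac12\sum_e\hat c_e^{\,2}$. Compare this with (M2). Distinct exponentials are linearly independent, and the terms all have one sign. So each $\Phi^*r_e$ is one of the $(c,a_i)$, and the $c_e^2$ of type $i$ add up to $2Cw_0(i)$. Thus $\sum_e\hat c_e^{\,2}r_e$ is a positive multiple of $\sum_iw_\alpha(i)d_i$. By (M1) it is also a positive multiple of $\Phi(1,\sigma)$. \qed

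\begin{thm}\label{iff}
Suppose that the $a_i$ do not lie in an affine hyperplane of $\R^n$. The data have a model if and only if the matrix $\big(\ip{a_i}{a_j}\big)$ is a real multiple of a rational matrix.
\end{thm}

{\it Proof.} Suppose that the condition holds. A positive semidefinite rational quadratic form is a sum of squares of rational linear forms, by completion of squares and the four squares theorem. So there are $\rho>0$ and vectors $a_i'\in\Z^{n'}$ with $\ip{a_i'}{a_j'}=\rho^2\ip{a_i}{a_j}$. Then $a'_i=\rho\,\iota a_i$ for a linear isometry $\iota:\R^n\to\R^{n'}$. The substitution $\alpha'=\iota\alpha/\rho$, $t'=t/\rho^2$ preserves the loss and takes solutions of \eqref{flow} to solutions for the data $a_i'$. Theorem \ref{main} and Remark \ref{real} now give a model.

Conversely, take a model and apply $\Phi^*$ to \eqref{key}:
\begin{equation}\label{eig}
\Phi^*\Phi\,(1,\sigma)=\lambda(\alpha)\,(c,\sigma).
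\end{equation}
So $(1,\sigma)$ is an eigenvector of $\operatorname{diag}(c^{-1},1,\dots,1)\,\Phi^*\Phi$, with eigenvalue $\lambda(\alpha)$. The Hessian of $\log\E$ is nondegenerate by our assumption, so the values $\sigma(\alpha)$ fill an open set. A matrix with an open set of eigenvectors is scalar. Hence $\lambda$ is constant. The vectors $w_\alpha$ span $\R^m$, so \eqref{key} gives $\Phi(1,a_i)=\lambda d_i$, and
\begin{equation}\label{gram}
\lambda\,\ip{d_i}{d_j}=c+\ip{a_i}{a_j}.
\end{equation}

Let $V\subset\R^B$ consist of those $x$ for which $\ip{r_e}{x}$ depends only on the type of $e$. This subspace is defined by equations with integer coefficients. It contains the image of $\Phi$, and therefore all the $d_i$. If $e$ has type $i$, then $r_e-d_i$ is orthogonal to $V$. So $d_i$ is the orthogonal projection of an integer vector to a rational subspace, and it is rational.

The origin of $\R^n$ is an affine combination of the $a_i$. By \eqref{gram}, the squared distance from $0$ to the affine hull of the $d_i$ is therefore $c/\lambda$, and so this number is rational. Hence all the numbers $\ip{a_i}{a_j}/\lambda$ are rational. \qed

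The same argument explains our choice of control. Replace \eqref{flow} in (M1) by an arbitrary law $d\alpha/dt=v(\alpha)$. Then \eqref{eig} becomes $\Phi^*\Phi(1,v)=\lambda\,(c,\sigma)$. Under the assumption of Theorem \ref{iff} the map $\Phi$ is injective, since the vectors $\Phi^*d_i=(c,a_i)$ span $\R^{1+n}$. So $v$ must be a continuous fractional linear function of the edges. A greedy control which jumps when two edges cross, as in the SuperBoost of \cite{LMV}, has no model.

\subsection{The dimension and locally decodable codes.}
The dimension of $M$ is very large. We show that any substantial reduction within two-step groups meets a problem of coding theory.

A map $\{0,1\}^n\to\{\pm1\}^{N'}$ is a $(3,\delta,\epsilon)$ \emph{locally decodable code}, \cite{KT}, if for each $j$ there is a randomized procedure with the following property. Given a word which differs from a codeword in at most $\delta N'$ places, it reads three places and returns the $j$-th bit of the message with probability at least $\frac12+\epsilon$. Alrabiah, Guruswami, Kothari and Manohar, \cite{AGKM}, proved that $N'\ge n^3/(\log n)^{O(1)}$ for fixed $\delta,\epsilon>0$.

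Call a model \emph{two-step} if there is a set $B_0\subset B$ such that the $E_b$ with $b\in B_0$ are central and all brackets lie in their span. The models constructed above are two-step.

\begin{thm}
Let the margin vectors be $\pm a_1,\dots,\pm a_n$, where $a_1,\dots,a_n$ is a basis of $\R^n$. A two-step model of dimension $N$ yields a $(3,\frac1{200},\frac1{16})$ locally decodable code for $n$ bits, of length at most $16N$. Consequently $N\ge n^3/(\log n)^{O(1)}$.
\end{thm}

{\it Proof.} Change the signs of the coordinates $b\in B_0$ in $\R^B$, and with them the signs of $\kappa_b$ and $\mu_b$. Lemma \ref{str} remains valid. Now $r_e$ is the indicator of a three element set, which we also call $e$. Denote the type of $\pm a_j$ by $\pm j$. For $e$ of this type,
$$
\sum_{b\in e}\mu_b=\pm a_j,\qquad \sum_{b\in e}\kappa_b=c>0,
$$
and $d_{\pm j}(b)$ is the probability under $\pi_{\pm j}$ that $b\in e$.

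Let $(a_j^*)$ be the dual basis. Put $\alpha=\mp s\,a_j^*$ in \eqref{key} and let $s\to\infty$. The measure $w_\alpha$ concentrates on the type $\pm j$. The factor $\lambda$ converges, as one sees by summing \eqref{key} over $b$. We get
$$
\kappa_b\pm\ip{\mu_b}{a_j}=\lambda_{\pm j}\,d_{\pm j}(b),\qquad\lambda_{\pm j}\ge0 .
$$
Adding the two equations gives $\lambda_{+j}d_{+j}(b)+\lambda_{-j}d_{-j}(b)=2\kappa_b$. So $\kappa_b\ge0$, the sum $\kappa=\sum_b\kappa_b$ is positive, and $\lambda_{+j}+\lambda_{-j}=2\kappa/3$. Put $p_b=\kappa_b/\kappa$. For each $j$ fix a sign for which $\lambda_{\pm j}\ge\kappa/3$. With this sign,
\begin{equation}\label{smooth}
d_{\pm j}(b)\le6p_b\qquad\text{for all }b.
\end{equation}

The places of the code are the triples $(b,u,l)$ with $b\in B$, $u\in\Z/8$ and $1\le l\le\lceil Np_b\rceil$. There are at most $16N$ of them. Let $\chi:\Z/8\to\{\pm1\}$ be equal to $1$ exactly on $\{0,1,2,3\}$. For a message $\xi\in\{0,1\}^n$ write $\chi(s_b+u)$ in the place $(b,u,l)$, where
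$$
s_b=\Big\lfloor4\sum_j\xi_j\ip{\mu_b}{a_j^*}\Big\rfloor .
$$

To decode $\xi_j$, draw $e=\{b_1,b_2,b_3\}$ from $\pi_{\pm j}$. Draw $u_1,u_2,u_3$ uniformly subject to $u_1+u_2+u_3=5$, and draw $l_1,l_2,l_3$ uniformly. Read the three places $(b_k,u_k,l_k)$. Answer $0$ if the product of the three signs is $1$, and answer $1$ otherwise.

The sum $s=s_{b_1}+s_{b_2}+s_{b_3}$ is congruent modulo $8$ to one of $4\xi_j$, $4\xi_j-1$, $4\xi_j-2$. For an uncorrupted codeword and a fixed $e$, the mean of the product is $\frac1{64}(\chi*\chi*\chi)(s+5)$. The convolution takes the values $16,32,32$ at the points $3,4,5$, and changes sign under a shift by $4$. So the answer is correct with probability at least $5/8$.

By \eqref{smooth}, any given place is read with probability at most $3/(4N)$. If at most $16N/200$ places are corrupted, the procedure meets one of them with probability at most $0.06$. Finally, $\frac58-0.06>\frac12+\frac1{16}$. \qed

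We do not know the smallest possible dimension. Two-step models of polynomial dimension for these data would give three query codes of polynomial length. The shortest constructions we know of, see \cite{Ef}, are superpolynomial.

\subsection{The dictionary.}
Our correspondence confirms the central entries of the table in \cite{LMV}: classifiers are metrics, the loss is $\F$, and the two monotonicity formulas agree. It differs from that table in two places. The training points are families of tangent planes rather than points of $M$. The measure $w$ is carried by the curvature, while Perelman's function $f$ records only the time. The entries below are proved in Theorems \ref{main} and \ref{sol}.

\medskip
\begin{center}
\begin{tabular}{|c|c|}
\hline combined classifier $\sum_j\alpha_jh_j$ & metric $g_{\alpha,t}$\\
\hline training point & family of planes $X\wedge Y$\\
\hline weight $w(i)$ & share of sectional curvature\\
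\hline edges $\sigma$ & Ricci eigenvalues $\mp\beta(Q+\ip{\mu}{\sigma})$\\
\hline time $t$ & $f=\log\operatorname{Vol}M=DQt/2$\\
\hline $d\alpha/dt=\sigma$ & $\partial_\tau g=-2\Ric_g$\\
\hline loss $\E$ & $\F=-\frac12p\Lambda e^{-3Qt}\E$\\
\hline $\frac{d}{dt}\log\E=-|\sigma|^2$ & $\frac{d}{d\tau}\F=2|\Ric|^2$\\
\hline end of a round, $\sigma=0$ & nilsoliton\\
\hline separable training set & $\lim\tau R>-\frac1{18}\dim M$\\
\hline
\end{tabular}
\end{center}

\end{document}
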